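# Leakage-Free Hankel Nuclear Norm Recovery on Polytopal and Planar Convex Apertures

Claude

*Autonomous unpublished manuscript*

***Abstract*— A sum of $R$ plane waves has a low-rank Hankel matrix, but leakage generally prevents it from being sparse in a Fourier basis. We prove that a Hankel nuclear norm with explicit boundary weights treats every such signal as the $\ell_1$ norm treats an $O(R)$-sparse vector. Separation, damping, and amplitudes are unrestricted. In any fixed dimension, the constants are uniform over planar convex apertures, polytopes with a bounded number of facets, and their products. On these apertures, any measurement operator with the restricted isometry property of order $CR$ for one fixed frame permits stable recovery of all such signals by one convex program. For $N$ traces in white Gaussian noise, a penalized version attains the minimax order $\sigma^2R\log(eN/R)$ when $\sigma$ and $R$ are known. For planar convex and polytopal apertures, we also give a polynomial-time estimator that needs $\sigma$ but neither windows nor ranks. Its risk is $O(\sigma^2(R+1)\log(eN))$ simultaneously on every window that is cut out by a bounded number of half-spaces and contains at most $R$ events. It therefore adapts to unknown piecewise linear faults.**

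***Index Terms*— Basis mismatch, convex aperture, Hankel matrix, low rank (LR), nuclear norm, seismic noise attenuation.**

## I. Introduction

At a fixed temporal frequency, a linear seismic event is a plane wave across the traces. Noise attenuation and data reconstruction therefore rely on recovering a few plane waves from imperfect measurements. Their wavenumbers can be arbitrarily close. The region on which the model holds can be bounded by a survey outline, a maximum offset, or a fault, so it need not be rectangular or even known.

One family of methods uses sparsity in a fixed transform. It has a general theory: the restricted isometry property (RIP) guarantees stable recovery of all sparse signals [2], [3]. Wavenumbers off the transform grid, however, leak into all coefficients [4]. The guarantees for atomic norm methods avoid the grid but require separated wavenumbers [5], [6]. Greedy methods for coherent dictionaries assume access to a near-optimal projection [7].

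A second family uses the low rank of a Hankel matrix [8], [9]. Wang *et al.* [1] emphasize that this model is free of leakage. They argue by counting degrees of freedom that the Hankel and LR structures should be used together, and they prove subsequence convergence of an algorithm that does so. They give no bound on the estimation error. They also report edge effects from local windows and identify the choice of a rank for each window as a difficulty.

Existing error bounds cover particular settings. The Hankel completion theorem of Chen and Chi [10] requires incoherence. Cai *et al.* [11] recover a fixed 1-D signal, without separation, from $O(R\log^2N)$ scaled Gaussian measurements, with the error measured in a norm that discounts the edges. Other separation-free results concern particular 1-D sampling schemes [12], [13]. For denoising a whole interval without separation, the best polynomial-time bound we know is Ostrovskii's [14], of order
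$$\sigma^2R\log(eN)\log^2(eR)\log(eN/R).$$
Hankel methods on nonrectangular grids are developed in [15], but we know of no minimax guarantee for them.

Our first contribution is an inequality that connects the two families (Theorem 1). A weighted Hankel nuclear norm is equivalent to the $\ell_1$ norm in a local Fourier frame. Moreover, at every LR signal it satisfies the inequality that the $\ell_1$ norm satisfies at a sparse vector. The constants are uniform over the apertures of Proposition 1, which include all convex sets in the plane.

The second contribution is to transfer sparse recovery guarantees off the grid on those apertures. If any decoder gives the standard compressed sensing guarantee in this frame, then nuclear norm minimization gives it for sums of arbitrary plane waves, at the cost of a constant factor in the sparsity (Theorem 2). The same inequality gives denoising at the minimax order (Theorem 3).

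The third contribution removes the choice of windows and ranks. For white Gaussian noise of known variance, one estimator competes on all polytopal windows with a bounded number of facets at once (Theorem 4).

The norm equivalence is a lattice relative of the trace class theorems of Peller [16], Rochberg [17], and Bampouras and Perfekt [18]. The last of these works uses the continuous version of our weight on convex domains. Iosevich [19] compares Fourier $\ell_1$ norms with unweighted Hankel nuclear norms under conditions on the Fourier support. Row and column weights are used to equalize the samples in [20]. The new ingredients here are the inequality at LR signals and its uniformity over lattice apertures.

Section II defines the model. Section III presents the main inequality, and Section IV gives its applications. Section V concludes the paper. The proofs are in the appendices.

## II. Preliminaries

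An *aperture* is a nonempty set $\Omega=K\cap\mathbb Z^d$ of $N$ traces, where $K\subset\mathbb R^d$ is compact and convex. A signal with $R$ linear events has the form
$$s(t)=\sum_{r=1}^R a_r\,z_{r,1}^{t_1}\cdots z_{r,d}^{t_d},\qquad t\in\Omega, \tag{1}$$
where $a_r\in\mathbb C$ and $z_{r,\nu}\in\mathbb C\setminus\{0\}$. The events are undamped if all $|z_{r,\nu}|=1$.

We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the Euclidean, Frobenius, and nuclear norms. Singular values $\sigma_i(\cdot)$ are in decreasing order. Unless stated otherwise, $c,C,C_0,C_1$ are positive constants depending only on $d$, and $c,C$ may change between occurrences. *White noise of variance $\sigma^2$* has independent circular complex Gaussian entries with $\mathbb E|n(t)|^2=\sigma^2$.

### A. Weighted Hankel Matrix

For $t\in\Omega$, let
$$B_t=\{v\in\mathbb R^d:t+v\in K,\ t-v\in K\},\qquad \omega(t)=|B_t\cap\mathbb Z^d|.$$
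Thus $\omega(t)\ge1$ counts the ordered pairs of traces with midpoint $t$. For $s\in\mathbb C^\Omega$, define the $N\times N$ matrix
$$\mathcal H(s)_{x,y}=\begin{cases}\dfrac{s((x+y)/2)}{\omega(x)^{1/4}\,\omega(y)^{1/4}},&x\equiv y\pmod 2,\\[2mm]0,&\text{otherwise},\end{cases} \tag{2}$$
and the norm
$$\|s\|_{\mathcal H}=\|\mathcal H(s)\|_*.$$

The matrix (2) has one diagonal block for each parity class. Each block is a multilevel Hankel matrix with scaled rows and columns, and it has rank at most $R$ when $s$ is of the form (1). Hence the closed set
$$\mathbb S_R=\{s\in\mathbb C^\Omega:\operatorname{rank}\mathcal H(s)\le2^dR\}$$
contains all signals (1) and their limits. We measure the departure from this model by
$$T_R(s)=\sum_{i>2^dR}\sigma_i(\mathcal H(s)).$$

### B. Aperture Constant

The shape of the aperture enters through one number:
$$A=\max_{t\in\Omega}\ \omega(t)^{-2/5}\sum_{x\in V_t}\omega(x)^{-3/5},\qquad V_t=\Omega\cap(t+2B_t). \tag{3}$$
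Taking $t$ to be a vertex of the convex hull of $\Omega$ shows that $A\ge1$.

*Proposition 1:* The following statements hold.

1) If $d\le2$, then $A$ is bounded by an absolute constant.
2) If $K$ is defined by $F$ linear inequalities, then $A$ is bounded in terms of $d$ and $F$ only.
3) The constant of $K_1\times K_2$ is the product of the constants of $K_1$ and $K_2$.

The proof is in Appendix B. Size, orientation, and eccentricity play no role. For example, the proposition covers a 5-D survey with a convex midpoint area and a disc of offsets.

## III. Weighted Hankel Nuclear Norm

### A. Main Inequality

If a vector $u$ has at most $R$ nonzero entries, then
$$\|u+h\|_1\ge\|u\|_1+\|h\|_1-2\sqrt R\,\|h\|\qquad\text{for all }h. \tag{4}$$
Much of sparse recovery theory follows from (4). Leakage destroys it, because the $\ell_1$ norm is differentiable at a vector with no zero entries. The next theorem restores it.

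Recall that the columns of $\Psi$ form a Parseval frame if $\Psi\Psi^*=I$.

*Theorem 1 (Sparsity Inequality off the Grid):* Every aperture has a Parseval frame $\Psi$ of at most $CN$ windowed plane waves, depending only on $K$, with the following properties.

1) For all $h\in\mathbb C^\Omega$,
$$C_0^{-1}\|\Psi^*h\|_1\le\|h\|_{\mathcal H}\le CA\,\|\Psi^*h\|_1. \tag{5}$$
2) With $\kappa=C_1A^3\ge1$, for all $s,h\in\mathbb C^\Omega$ and all integers $R\ge0$,
$$\|s+h\|_{\mathcal H}\ge\|s\|_{\mathcal H}+\tfrac12\|h\|_{\mathcal H}-\kappa\sqrt R\,\|h\|-2T_R(s). \tag{6}$$

Appendix A constructs the frame and proves the theorem. The last term of (6) vanishes for every signal (1), however close its wavenumbers and however unequal its amplitudes.

### B. Importance of the Weights

The exponent $1/4$ in (2) is forced. Applying (5), and (6) with $h=-s$, shows that $\|s\|_{\mathcal H}/\|s\|$ is bounded above and below on $\mathbb S_1\setminus\{0\}$.

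Now take an interval and replace $1/4$ by $\alpha$. The ratio equals $1$ for an impulse at the first trace, and it equals $N^{-1/2}\sum_x\omega(x)^{-2\alpha}$ for a constant signal. These values remain comparable as $N\to\infty$ only if $\alpha=1/4$. In particular, no rescaling of the unweighted norm satisfies Theorem 1.

The weights also cause the main difficulty in the proof, because $\|\mathcal H(h)\|_F/\|h\|$ is not uniformly bounded. It has order $\sqrt{\log N}$ for an impulse at the center of an interval. The excess comes from entries whose row and column are both close to the boundary. We show that these entries carry only a small fraction of the nuclear norm.

## IV. Applications

### A. Recovery From General Measurements

Let $y=\Phi s+n$, where $\Phi$ is linear and $\|n\|\le\varepsilon$. We estimate $s$ by
$$\widehat s\in\arg\min_x\ \|x\|_{\mathcal H}\quad\text{s.t.}\quad\|\Phi x-y\|\le\varepsilon. \tag{7}$$
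This is a semidefinite program of polynomial size. It uses neither a rank nor the frame.

Following Cahill and Mixon [21], we express the quality of $\Phi$ by the *width condition of order $k$*:
$$\|h\|\le\|\Phi h\|+k^{-1/2}\|\Psi^*h\|_1\qquad\text{for all }h. \tag{8}$$

*Theorem 2 (From On-Grid to Off-Grid Recovery):* Let $1\le R\le N$, and suppose that (8) holds with $k\ge16C_0^2\kappa^2R$. Then, for every $s$ and every $n$ with $\|n\|\le\varepsilon$, each solution of (7) satisfies
$$\|\widehat s-s\|\le4\varepsilon+\frac{2T_R(s)}{\sqrt R}. \tag{9}$$
The width condition holds in the following cases.

1) Suppose that $\|v\|\le\|\Phi v\|\le b\|v\|$ whenever $v$ is a combination of at most $k'$ columns of $\Psi$. Then (8) holds with $k=k'/(1+b)^2$. The same is true for $\Phi=M\Psi^*$ if $M$ satisfies these bounds on $k'$-sparse vectors.
2) Suppose that some decoder, given $y$ and $\varepsilon$, always has error at most $a\varepsilon+a\,e_{k'}(s)/\sqrt{k'}$. Here $e_{k'}(s)$ is the $\ell_1$ distance from $\Psi^*s$ to the $k'$-sparse vectors. Then $2a\Phi$ satisfies (8) with $k=k'/a^2$.
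3) Suppose that $\Phi$ has $m\ge CA^6R\log(eN/R)$ rows and independent circular Gaussian entries of variance $4/m$. Then (8) holds with the required $k$ with probability at least $1-2e^{-cm}$.

The proof is in Appendix C. Without noise, (7) recovers all of $\mathbb S_R$ exactly, although the hypothesis in part 1 involves only finitely many fixed waveforms. For other signals, (5) gives
$$T_R(s)\le CA\min_{s'\in\mathbb S_R}\|\Psi^*(s-s')\|_1.$$
Thus the second term of (9) measures the distance to the off-grid model and contains no contribution from leakage.

### B. Denoising on a Given Window

For $y=s+n$ and a threshold $\tau>0$, let
$$\widehat s=\arg\min_x\ \tfrac12\|y-x\|^2+2C_0\tau\,\|x\|_{\mathcal H}. \tag{10}$$

*Theorem 3 (Denoising):* The following statements hold.

1) For every $s$, every $n$, and every integer $R\ge0$,
$$\|\widehat s-s\|^2\le\operatorname{dist}(s,\mathbb S_R)^2+\Big(2C_0\kappa\tau\sqrt R+\big\|(|\Psi^*n|-\tau)_+\big\|\Big)^2,$$
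where the modulus and positive part act entrywise.
2) Let $n$ be white noise of variance $\sigma^2$, and let $\tau=\sigma\sqrt{\log(eN/R_0)}$ with $1\le R_0\le N$. Then, for all $s$ and $R$,
$$\mathbb E\|\widehat s-s\|^2\le\operatorname{dist}(s,\mathbb S_R)^2+C\sigma^2\big(A^6R\log(eN/R_0)+R_0\big). \tag{11}$$
3) For this noise and $1\le R\le N$, every estimator has worst-case risk at least $c\sigma^2R\log(eN/R)$ over sums of $R$ undamped events.

The proof is in Appendix C. On the apertures of Proposition 1, the choice $R_0=R$ attains the minimax order. The choice $R_0=1$ needs no rank and replaces $\log(eN/R)$ by $\log(eN)$. The loss gives equal weight to all traces, including those on the boundary.

### C. Unknown Windows, Ranks, and Faults

A fault can end one set of events and start another. Rectangular windows describe this poorly: partitioning the two sides of a diagonal fault in a square takes on the order of $\sqrt N$ rectangles. Theorem 3 allows two triangles instead, but their position must be found from the data.

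Fix $F$. A *window* is a nonempty intersection of $\Omega$ with $F$ closed half-spaces. Let $\mathcal P$ be the family of windows. Half-spaces have VC dimension $d+1$, so
$$|\mathcal P|\le(N+1)^{(d+1)F}. \tag{12}$$
For fixed $d$ and $F$, the family can be listed in polynomial time from the associated hyperplane arrangement.

Algorithm 1 combines the estimates from all windows. It uses the specialist update of Freund *et al.* [22] and the risk identity for exponential weights of Leung and Barron [23]. Specialists on rectangles were used for spatial adaptation in [24], and adaptation to oblique edges goes back at least to wedgelets [25].

---

**Algorithm 1** Denoising With Unknown Windows and Ranks

**Input:** data $y$, noise variance $\sigma^2$, number of half-spaces $F$

**Splitting:** Draw independent white noise $\zeta$ of variance $\sigma^2$. Set $y'=y+\zeta$ and $y''=y-\zeta$.

**Initialization:** For each $P\in\mathcal P$, solve (10) on the aperture $P$, with data $y'|_P$ and $\tau=\sigma\sqrt{2\log(e|P|)}$. Call the result $\widehat s_P$, and set $W_P=1/|\mathcal P|$.

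**for** each $t\in\Omega$, in a fixed order, **do**

1. For $P\ni t$, set $\ell_{P,t}=|y''(t)-\widehat s_P(t)|^2$.
2. Set $m_t=-4\sigma^2\log\Big(\sum_{P\ni t}W_Pe^{-\ell_{P,t}/(4\sigma^2)}\big/\sum_{P\ni t}W_P\Big)$.
3. For $P\ni t$, replace $W_P$ by $W_P\,e^{(m_t-\ell_{P,t})/(4\sigma^2)}$.
4. Set $\widetilde s(t)=\sum_{P\ni t}W_P\,\widehat s_P(t)\big/\sum_{P\ni t}W_P$.

**end for**

**Output:** $\widetilde s$

---

*Theorem 4 (Simultaneous Adaptation):* Suppose that $d\le2$ or that $K$ is defined by $F$ linear inequalities. Let $y=s+n$, where $s$ is arbitrary and $n$ is white noise of variance $\sigma^2$. Then, for every window $P$ and every integer $R\ge0$,
$$\mathbb E\sum_{t\in P}|\widetilde s(t)-s(t)|^2\le\operatorname{dist}\big(s|_P,\mathbb S_R(P)\big)^2+C_{d,F}\,\sigma^2(R+1)\log(eN). \tag{13}$$
Here $\mathbb S_R(P)$ is the model on the aperture $P$, and the expectation includes $\zeta$.

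The proof is in Appendix D. Suppose that $\Omega$ has an unknown partition into windows $P_j$ on which $s$ has $R_j$ events. Summing (13) gives
$$\mathbb E\|\widetilde s-s\|^2\le C_{d,F}\,\sigma^2\log(eN)\sum_j(R_j+1). \tag{14}$$
The bound does not depend on the lengths of the faults or the sizes of the jumps. The partition need not be hierarchical. For curved events, (13) competes with the best balance between approximation error and window size.

By Theorem 3(3), the order in (14) is minimax over signals with $\sum_j(R_j+1)\le D$ whenever $2\le D\le N^{1-\gamma}$ for a fixed $\gamma>0$.

Algorithm 1 solves polynomially many strongly convex problems. An objective error $\delta$ in (10) moves the solution by at most $\sqrt{2\delta}$, so solving them to high accuracy takes polynomial time.

## V. Conclusion

A Hankel nuclear norm with fourth-root boundary weights satisfies the basic inequality of sparse recovery at every sum of plane waves. On planar convex apertures, polytopes with a bounded number of facets, and their products, this gives separation-free recovery under the RIP and denoising at the minimax order. It also permits adaptation to unknown polytopal fault blocks.

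Several limitations remain. The constants depend on the dimension and have not been optimized. Proposition 1 does not cover balls in three or more dimensions. The Gaussian risk bounds assume a known variance. Finally, the running time of Algorithm 1 is a polynomial of high degree, and we have not tested it numerically.

## Appendix A
## Proof of Theorem 1

Write $B_t[\lambda]=\lambda B_t\cap\mathbb Z^d$ and $\mathrm e(u)=\exp(2\pi\sqrt{-1}\,u)$. For a finitely supported function $f$ on $\mathbb Z^d$, let
$$\widehat f(\theta)=\sum_tf(t)\,\mathrm e(-\theta\cdot t),\qquad\|f\|_W=\int_{[0,1]^d}|\widehat f(\theta)|\,d\theta.$$
We use the standard inequalities $\|fg\|_W\le\|f\|_W\|g\|_W$ and $\|f*g\|_W\le\|f\|\,\|g\|$.

The sets $t+B_t$ are the Macbeath regions of $K$. The next lemma and the covering that follows adapt standard arguments about them [26].

*Lemma 1:* The following statements hold.

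1) If $t,t'\in\Omega$ and $t'-t\in\lambda B_t$, then $B_{t'}\subset(1+\lambda)B_t$. If also $\lambda<1$, then $(1-\lambda)B_t\subset B_{t'}$.
2) If $B$ is compact, convex, and symmetric about $0$, and $\lambda\ge1$, then $|\lambda B\cap\mathbb Z^d|\le(2\lambda+1)^d|B\cap\mathbb Z^d|$.

*Proof:* Describe $K$ by affine inequalities $\ell\ge0$. Then $B_t$ is described by $|\ell(v)-\ell(0)|\le\ell(t)$. The hypothesis of part 1 gives $|\ell(t')-\ell(t)|\le\lambda\ell(t)$ for each $\ell$, which proves both inclusions.

For part 2, choose a maximal subset of $\lambda B\cap\mathbb Z^d$ whose nonzero differences lie outside $B$. The translates of $B/2$ by these points are disjoint and lie in $(\lambda+1/2)B$. Comparing volumes in the span of $B$ shows that there are at most $(2\lambda+1)^d$ points. By maximality, their translates of $B\cap\mathbb Z^d$ cover $\lambda B\cap\mathbb Z^d$. ∎

In particular, $|B_t[\lambda]|$ is comparable to $\omega(t)$ for each fixed $\lambda>0$.

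### A. Construction of the Frame

*Centers.* Choose a maximal set $Q\subset\Omega$ for which the sets $q+B_q[1/33]$, $q\in Q$, are disjoint. These sets lie in $\Omega$, so
$$\sum_{q\in Q}\omega(q)\le CN. \tag{15}$$
For each $t\in\Omega$, the set $t+B_t[1/33]$ meets some $q+B_q[1/33]$. Lemma 1, applied at a common point, gives $B_t\subset\frac{34}{32}B_q$. Since $\frac1{33}(1+\frac{34}{32})=\frac1{16}$, the sets $q+B_q[1/16]$ cover $\Omega$.

Let $U_q=q+B_q[1/2]\subset\Omega$. If $U_q$ meets $U_{q'}$, then Lemma 1 gives $\frac13B_q\subset B_{q'}\subset3B_q$ and $q'-q\in2B_q$. Hence $q'+B_{q'}[1/33]$ lies in $q+B_q[3]$ and has at least $c\,\omega(q)$ points. These sets are disjoint, so each $U_q$ meets at most $C$ of the sets $U_{q'}$.

*Tapers.* Define
$$\chi_q=|B_q[1/16]|^{-1}\,\mathbf 1_{q+B_q[1/8]}*\mathbf 1_{B_q[1/16]}.$$
This function equals $1$ on $q+B_q[1/16]$, vanishes outside $q+B_q[3/16]$, and satisfies $\|\chi_q\|_W\le5^{d/2}$. Order $Q$ and put
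$$\varphi_q=\sin\!\big(\tfrac\pi2\chi_q\big)\prod_{q'<q}\cos\!\big(\tfrac\pi2\chi_{q'}\big).$$
The sum of squares telescopes:
$$\sum_q\varphi_q^2=1-\prod_q\cos^2\!\big(\tfrac\pi2\chi_q\big)=1\quad\text{on }\Omega.$$
At most $C$ cosine factors differ from $1$ on the support of $\chi_q$. Expanding these factors and the sine in power series gives
$$\|\varphi_q\|_W\le C. \tag{16}$$

*Wavenumbers.* We use a rank-one lattice, as in [27]. Choose a prime $p_q$ with $\omega(q)<p_q\le2\omega(q)$. A nonzero $v\in B_q[1]$ is nonzero modulo $p_q$. Otherwise the segment from $0$ to $v$ would contain more than $p_q$ points of $B_q[1]$.

For a uniformly random $g$ modulo $p_q$, we therefore have $g\cdot v\equiv0$ with probability $1/p_q$. By the union bound, there is a $g_q\in\mathbb Z^d$ such that
$$g_q\cdot v\not\equiv0\pmod{p_q}\qquad\text{for all }v\in B_q[1]\setminus\{0\}. \tag{17}$$
Set $\theta_{q,k}=kg_q/p_q$ and
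$$\psi_{q,k}(t)=p_q^{-1/2}\varphi_q(t)\,\mathrm e(\theta_{q,k}\cdot t),\qquad0\le k<p_q.$$
These functions are the columns of $\Psi$. By (15), there are at most $CN$ of them. By (17),
$$\sum_k(\psi_{q,k}^*h)\,\psi_{q,k}=\varphi_q^2h. \tag{18}$$
Summing over $q$ gives $\Psi\Psi^*=I$.

### B. Proof of Part 1

*Lower bound.* Fix $q$, and let $H_q$ be the principal submatrix of $\mathcal H(h)$ on $U_q$. Consider
$$X_{i,j}=h(q+i+j),\qquad i\in B_q[1/16],\quad j\in B_q[1/4].$$
This is the submatrix of $H_q$ with rows $q+2i$ and columns $q+2j$, with the weights removed. Since $\omega\le C\omega(q)$ on $U_q$,
$$\|X\|_*\le C\omega(q)^{1/2}\|H_q\|_*. \tag{19}$$

Write the singular value decomposition as $X=\sum_l\sigma_l(X)\,u_lv_l^{\mathrm T}$, with unit vectors $u_l,v_l$. If $w\in B_q[3/16]$, then $w-i\in B_q[1/4]$ for every row index $i$. Hence
$$h(q+w)=|B_q[1/16]|^{-1}\sum_l\sigma_l(X)\,(u_l*v_l)(w). \tag{20}$$

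By (17), for every $\theta$,
$$\sum_k|\widehat u_l(\theta_{q,k}-\theta)|^2=\sum_k|\widehat v_l(\theta_{q,k}-\theta)|^2=p_q.$$
Let $f_l(t)=(u_l*v_l)(t-q)$. The Cauchy–Schwarz inequality gives
$$\begin{aligned}\sum_k|\psi_{q,k}^*f_l|&\le p_q^{-1/2}\int|\widehat\varphi_q(\theta)|\sum_k|\widehat u_l(\theta_{q,k}-\theta)|\,|\widehat v_l(\theta_{q,k}-\theta)|\,d\theta\\&\le p_q^{1/2}\|\varphi_q\|_W.\end{aligned}$$
Identity (20) holds throughout the support of $\varphi_q$. Together with (16) and (19), it yields
$$\sum_k|\psi_{q,k}^*h|\le C\|H_q\|_*.$$

The sets $U_q$ have bounded overlap, so $\sum_q\|u|_{U_q}\|\,\|v|_{U_q}\|\le C\|u\|\|v\|$ for all $u,v$. Applying this to the singular vectors of $\mathcal H(h)$ gives $\sum_q\|H_q\|_*\le C\|h\|_{\mathcal H}$. This proves the lower bound in (5).

*Upper bound.* For $S\subset\Omega$, let $\Pi_S$ be the coordinate projection onto $S$. If $f(t)=\mathrm e(\theta\cdot t)$, each parity block of $\Pi_S\mathcal H(f)\Pi_S$ has rank at most one, and the total nuclear norm is $\sum_{x\in S}\omega(x)^{-1/2}$. Fourier inversion and (16) therefore give
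$$\|\Pi_S\mathcal H(\psi_{q,k})\Pi_S\|_*\le C\omega(q)^{-1/2}\sum_{x\in S}\omega(x)^{-1/2}. \tag{21}$$

Suppose that $x,y\in\Omega$ have midpoint $t\in\Omega$ and that $\varphi_q(t)\ne0$. Then $t-q\in\frac3{16}B_q$, and $x-t,\,y-t\in B_t\subset\frac{19}{16}B_q$. Consequently,
$$x,y\in V_q\qquad\text{and}\qquad\omega(t)\le C\omega(q). \tag{22}$$

For every $t\in\Omega$, Lemma 1 gives $\omega\le C\omega(t)$ on $V_t$. It follows from (3) that
$$\sum_{x\in V_t}\omega(x)^{-1/2}\le CA\,\omega(t)^{1/2}. \tag{23}$$
By (22), the matrix $\mathcal H(\psi_{q,k})$ is supported on $V_q\times V_q$. Thus (21) and (23) give $\|\psi_{q,k}\|_{\mathcal H}\le CA$. Expanding $h=\Psi\Psi^*h$ proves the upper bound.

### C. Proof of Part 2

For $\eta>0$, let $S_q=\{x\in V_q:\omega(x)\le\eta\,\omega(q)\}$. Split $\mathcal H(h)=E_1+E_2$, where
$$E_2=\sum_q\Pi_{S_q}\mathcal H(\varphi_q^2h)\Pi_{S_q}.$$

*The matrix $E_2$ has small nuclear norm.* By (3),
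$$\sum_{x\in S_q}\omega(x)^{-1/2}\le(\eta\,\omega(q))^{1/10}\sum_{x\in V_q}\omega(x)^{-3/5}\le A\eta^{1/10}\omega(q)^{1/2}.$$
Equations (18), (21), and (5) now give
$$\|E_2\|_*\le CA\eta^{1/10}\|\Psi^*h\|_1\le CA\eta^{1/10}\|h\|_{\mathcal H}.$$
Choose $\eta=cA^{-10}$, with $c$ small enough that
$$\|E_2\|_*\le\tfrac14\|h\|_{\mathcal H}. \tag{24}$$

*The matrix $E_1$ has bounded Frobenius norm.* Let $x,y\in\Omega$ have midpoint $t\in\Omega$. The entry $(E_1)_{x,y}$ equals $\mathcal H(h)_{x,y}$ multiplied by
$$\sum_q\varphi_q(t)^2\,\mathbf 1\{(x,y)\notin S_q\times S_q\}\in[0,1].$$
By (22), this factor vanishes unless $\max\{\omega(x),\omega(y)\}\ge c\eta\,\omega(t)$. For fixed $t$, either of $x,y$ determines the other, and both lie in $V_t$. Hence (23) gives
$$\|E_1\|_F^2\le\sum_t|h(t)|^2\,\frac{2}{(c\eta\,\omega(t))^{1/2}}\sum_{x\in V_t}\omega(x)^{-1/2}\le CA^6\|h\|^2. \tag{25}$$

*Conclusion.* Put $r=2^dR$, with the convention $\sigma_i=0$ for $i>N$. By (24) and (25),
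$$\sum_{i\le r}\sigma_i(\mathcal H(h))\le\sqrt r\,\|E_1\|_F+\|E_2\|_*\le CA^3\sqrt R\,\|h\|+\tfrac14\|h\|_{\mathcal H}. \tag{26}$$
As in [28], we use Mirsky's inequality $\|X+Y\|_*\ge\sum_i|\sigma_i(X)-\sigma_i(Y)|$. Splitting the sum at $r$ gives
$$\|X+Y\|_*\ge\|X\|_*-2\sum_{i>r}\sigma_i(X)+\|Y\|_*-2\sum_{i\le r}\sigma_i(Y).$$
Take $X=\mathcal H(s)$ and $Y=\mathcal H(h)$, and insert (26). This proves (6). ∎

## Appendix B
## Proof of Proposition 1

Part 3 holds because $B_t$, $V_t$, and $\omega$ all factor over a product.

For parts 1 and 2, fix $t$ and put $Z=V_t$. This is the set of lattice points of the convex set $K\cap(t+2B_t)$, which in part 2 is defined by $G=3F$ inequalities. In this appendix, constants in part 2 may also depend on $F$.

Let $\omega_Z$ be the midpoint count for the aperture $Z$. We have $\omega\ge\omega_Z$ on $Z$ and $|Z|\le5^d\omega(t)$. We will prove that, for every integer $k\ge1$,
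$$|\{x\in Z:\omega_Z(x)\le k\}|\le Ck^{2/3}|Z|^{1/3}. \tag{27}$$
Since $1\le\omega_Z\le|Z|$, summing over dyadic values then gives
$$\sum_{x\in Z}\omega_Z(x)^{-3/5}\le C|Z|^{1/3}\sum_{j\ge0:\,2^j\le2|Z|}2^{j/15}\le C|Z|^{2/5},$$
which bounds $A$.

### A. Counting Vertices

We claim that if $\Gamma$ is a coset of a full-rank sublattice of $\mathbb Z^d$ and $M=|Z\cap\Gamma|$, then
$$\operatorname{conv}(Z\cap\Gamma)\text{ has at most }CM^{1/3}\text{ vertices}. \tag{28}$$
After an affine change of coordinates, we may assume that $\Gamma=\mathbb Z^d$. We may also assume that $M\ge1$.

*Planar sets.* A collinear set has at most two vertices. Otherwise, Andrews' theorem [29] states that a convex lattice polygon with $v$ vertices has area at least $cv^3$. Its area is less than $M$ by Pick's formula. This proves (28) for $d\le2$.

*Polytopes.* We use the dyadic classes of Hayes and Larman [30]. For each defining inequality $\ell\ge0$, classify the points according to whether $\ell=0$ or $2^j\le\ell<2^{j+1}$, $j\in\mathbb Z$.

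If distinct points $x,y$ have the same class for every inequality, then $2x-y$ satisfies all the inequalities, so $x$ is not a vertex. The number of vertices is therefore at most $\prod_\ell(1+m_\ell)$, where $m_\ell$ counts the occupied positive classes of $\ell$.

Choose one point from every second occupied positive class of $\ell$. Successive values of $\ell$ increase by a factor greater than two, so their subset sums are distinct. Put $b=3G$. At least $m_\ell/(2b^d)$ of the chosen points are congruent modulo $b$. The averages of their $b$-element subsets are distinct lattice points of the polytope.

The bound $\binom ub\ge(u/b)^b$ for $u\ge b$ now gives $m_\ell\le2b^{d+1}M^{1/b}$. This also holds if there are fewer than $b$ congruent points. Multiplying over the $G$ inequalities proves (28).

### B. Small Caps

Enlarge $\operatorname{conv}Z$ slightly to a convex body $L$ that has the same lattice points and contains them in its interior. Fix $x\in Z$. Let $L'$ be the polar of $L-x$, and let $u$ be its centroid.

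The Minkowski–Radon theorem states that $-(L'-u)\subset d(L'-u)$. Thus $(d+1)u-a\in dL'$ for all $a\in L'$. If $v\in L-x$ and $u\cdot v\ge0$, it follows that
$$-a\cdot v\le((d+1)u-a)\cdot v\le d\qquad\text{for all }a\in L'.$$
Hence $-v/d\in L-x$, and also $v/d\in L-x$ by convexity. By Lemma 1(2), the cap
$$D_x=\{z\in Z:u\cdot(z-x)\ge0\}$$
has at most $(2d+1)^d\omega_Z(x)$ points.

### C. Random Sublattices

We finish with a lattice version of the Clarkson–Shor sampling argument [31]. Put $k'=(2d+1)^dk$, and choose a prime $p$ with $2k'<p\le4k'$. Choose $g\in(\mathbb Z/p\mathbb Z)^d$ and $a\in\mathbb Z/p\mathbb Z$ independently and uniformly. Let
$$\Gamma=\{z\in\mathbb Z^d:g\cdot z\equiv a\pmod p\}.$$
This set is empty or is a coset of a full-rank sublattice. It contains each lattice point with probability $1/p$.

Suppose that $\omega_Z(x)\le k$, and let $z\in D_x\setminus\{x\}$. All lattice points on the segment from $x$ to $z$ belong to $D_x$, which has fewer than $p$ points. Hence $z-x\not\equiv0\pmod p$, and $\Pr(z\in\Gamma\mid x\in\Gamma)=1/p$.

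By the union bound, $D_x\cap\Gamma=\{x\}$ with probability at least $1/(2p)$. On this event, $x$ is a vertex of $\operatorname{conv}(Z\cap\Gamma)$. By (28) and Jensen's inequality,
$$\frac{|\{x\in Z:\omega_Z(x)\le k\}|}{2p}\le C\,\mathbb E|Z\cap\Gamma|^{1/3}\le C(|Z|/p)^{1/3}.$$
This proves (27). ∎

## Appendix C
## Proofs of Theorems 2 and 3

Given Theorem 1, these proofs follow the usual arguments for $\ell_1$ minimization.

### A. Proof of Theorem 2

Let $h=\widehat s-s$. Since $s$ is feasible, $\|\Phi h\|\le2\varepsilon$ and $\|s+h\|_{\mathcal H}\le\|s\|_{\mathcal H}$. Equations (5) and (6) give
$$\|\Psi^*h\|_1\le2C_0\kappa\sqrt R\,\|h\|+4C_0T_R(s).$$
Substituting this into (8) yields
$$\|h\|\le2\varepsilon+\tfrac12\|h\|+\frac{T_R(s)}{\kappa\sqrt R},$$
which proves (9).

*Part 1.* Sort the entries of $u=\Psi^*h$ by decreasing modulus, and split $u=u_0+u_1+\cdots$ into consecutive groups of $k'$ entries. Then $\sum_{j\ge1}\|u_j\|\le\|u\|_1/\sqrt{k'}$. Since $h=\Psi u$ and $\Psi$ is a contraction,
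$$\|h\|\le\|\Phi\Psi u_0\|+\sum_{j\ge1}\|u_j\|\le\|\Phi h\|+(1+b)\frac{\|u\|_1}{\sqrt{k'}}.$$
For $\Phi=M\Psi^*$, apply the same argument to $M$ and $u$, using $\|u\|=\|h\|$.

*Part 2.* Fix $h$ and take $\varepsilon=\|\Phi h\|$. The data $y=0$ are consistent with both $s=0$ and $s=h$. Applying the decoder's guarantee to both signals gives $\|h\|\le2a\|\Phi h\|+a\|\Psi^*h\|_1/\sqrt{k'}$.

*Part 3.* Let $N'\le CN$ be the size of the frame, and put $k'=\min\{N',\lceil256C_0^2\kappa^2R\rceil\}$. On a fixed subspace of dimension at most $k'$, the singular values of $\Phi$ lie in $[1,3]$ with probability at least $1-2e^{-cm}$, provided that $m\ge Ck'$. Take a union bound over the at most $(eN'/k')^{k'}$ subspaces spanned by $k'$ columns, and apply part 1 with $b=3$. If $k'=N'$, then $\|h\|\le\|\Phi h\|$ for all $h$, so (8) holds for every $k$. ∎

### B. Proof of Theorem 3

*Part 1.* Take $s'\in\mathbb S_R$, and put $h=\widehat s-s'$ and $\rho=\|(|\Psi^*n|-\tau)_+\|$. The optimality condition for (10), followed by (6), gives
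$$\operatorname{Re}\,h^*(\widehat s-y)\le2C_0\tau\big(\|s'\|_{\mathcal H}-\|\widehat s\|_{\mathcal H}\big)\le2C_0\kappa\tau\sqrt R\,\|h\|-C_0\tau\|h\|_{\mathcal H}.$$
The Parseval property and (5) give
$$|h^*n|\le\tau\|\Psi^*h\|_1+\rho\|h\|\le C_0\tau\|h\|_{\mathcal H}+\rho\|h\|.$$
Adding these bounds yields
$$\|\widehat s-s\|^2+\|h\|^2-\|s'-s\|^2=2\operatorname{Re}\,h^*(\widehat s-s)\le2\big(2C_0\kappa\tau\sqrt R+\rho\big)\|h\|.$$
Use $2ab\le a^2+b^2$ and minimize over $s'$.

*Part 2.* Each frame vector has norm at most one. Thus each entry $z$ of $\Psi^*n$ is circular Gaussian with variance at most $\sigma^2$, and
$$\mathbb E(|z|-\tau)_+^2\le\mathbb E(|z|^2-\tau^2)_+\le\sigma^2e^{-\tau^2/\sigma^2}.$$
Hence $\mathbb E\rho^2\le C\sigma^2R_0$, and (11) follows from part 1.

*Part 3.* Restrict to $\Omega$ the Fourier basis of a box containing it, and normalize the resulting vectors. Together with their multiples by $\sqrt{-1}$, they form a tight frame of unit vectors in $\mathbb R^{2N}$.

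By Vershynin's theorem [32], such a frame contains $N$ vectors whose matrix $V$ has singular values between two positive absolute constants. If $u\in\mathbb R^N$ is $R$-sparse, then $Vu$ is a sum of at most $R$ undamped events.

A sufficient statistic for $u$ is $u$ plus Gaussian noise of covariance $\frac{\sigma^2}2(V^{\mathrm T}V)^{-1}\succeq c\sigma^2I$. Projecting an estimate of $Vu$ onto the range of $V$ gives an estimate of $u$ whose error is at most a constant times as large. The claim now follows from the classical lower bound of order $v^2R\log(eN/R)$ for estimating an $R$-sparse vector in $\mathbb R^N$ under independent Gaussian noise of variance $v^2$ [33]. ∎

## Appendix D
## Proof of Theorem 4

The vectors $y'$ and $y''$ are independent observations of $s$ in white noise of variance $2\sigma^2$. Every window is an aperture whose constant is bounded in terms of $d$ and $F$, by Proposition 1. Hence (11), with $R_0=1$, gives
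$$\mathbb E\|\widehat s_P-s|_P\|^2\le\operatorname{dist}\big(s|_P,\mathbb S_R(P)\big)^2+C_{d,F}\,\sigma^2(R+1)\log(eN). \tag{29}$$

### A. Cumulative Loss on a Window

The definition of $m_t$ ensures that each update preserves $\sum_PW_P=1$. In particular, the final value of $W_P$ is at most one. Taking its logarithm gives, for every $P$,
$$\sum_{t\in P}m_t\le\sum_{t\in P}\ell_{P,t}+4\sigma^2\log|\mathcal P|. \tag{30}$$

### B. Risk at One Trace

Fix $t$, and condition on $y'$ and on the entries of $y''$ processed before $t$. Let $\pi_P$ and $w_P$ be the weights of the windows containing $t$ before and after the update, each normalized to sum to one.

Write $Y=y''(t)$. Under the conditioning, $\pi_P$ and $\widehat s_P(t)$ are fixed, and
$$w_P\propto\pi_P\exp\!\big(-|Y-\widehat s_P(t)|^2/(4\sigma^2)\big).$$
Regard $\widetilde s(t)=\sum_Pw_P\widehat s_P(t)$ as a function of $Y\in\mathbb R^2$. It is smooth with bounded derivatives, and its divergence is $v_t/(2\sigma^2)$, where
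$$v_t=\sum_Pw_P|\widehat s_P(t)-\widetilde s(t)|^2.$$

Each real coordinate of $Y$ has variance $\sigma^2$. Stein's identity therefore gives
$$\mathbb E|\widetilde s(t)-s(t)|^2=\mathbb E\big[|\widetilde s(t)-Y|^2+v_t\big]-2\sigma^2=\mathbb E\sum_Pw_P\ell_{P,t}-2\sigma^2.$$
The update rule also gives
$$m_t=\sum_Pw_P\ell_{P,t}+4\sigma^2\sum_Pw_P\log\frac{w_P}{\pi_P}\ge\sum_Pw_P\ell_{P,t}.$$
Removing the conditioning, we obtain
$$\mathbb E|\widetilde s(t)-s(t)|^2\le\mathbb E\,m_t-2\sigma^2. \tag{31}$$

### C. Completion of the Proof

By the independence of $y'$ and $y''$,
$$\mathbb E\,\ell_{P,t}=\mathbb E|\widehat s_P(t)-s(t)|^2+2\sigma^2.$$
Summing (31) over $t\in P$ and using (30) gives
$$\mathbb E\sum_{t\in P}|\widetilde s(t)-s(t)|^2\le\mathbb E\|\widehat s_P-s|_P\|^2+4\sigma^2\log|\mathcal P|.$$
Equations (12) and (29) now prove (13). ∎
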